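\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact step-size range of the forward-reflected-backward splitting method for nonconvex minimization problems}
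\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the step-size range of the Malitsky-Tam forward-reflected-backward (FRB) method for minimizing $f+g$, for every convexity modulus of the nonsmooth term $f$ (including none) and every pair $\mu\le L$ of curvature bounds on the smooth term $g$. The answer is an explicit region of parameters. Inside it, every bounded FRB sequence has finite length and converges to a stationary point, provided that the objective itself has the generalized concave Kurdyka-\L ojasiewicz property at one cluster point. Outside its closure, FRB has a periodic orbit on a coercive semialgebraic problem. For arbitrary lower semicontinuous $f$, the critical step-size is $1/(3L)$, $|\mu+L|/(\mu^2+\mu L+L^2)$ or $1/|\mu|$, according as $\mu\ge-2L$, $\mu<-2L<0$ or $L\le0$. For convex $f$ and $g$ with $L$-Lipschitz gradient, it is $2/(3L)$.
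\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C26, 49J52; Secondary 65K05.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting, critical step-size, generalized concave Kurdyka-\L ojasiewicz property, merit function, periodic orbit, nonconvex optimization.

\section{Introduction}

Let $A$ be a maximally monotone operator on $\Rn$, and let $B$ be monotone and $L$-Lipschitz. To find a zero of $A+B$, Malitsky and Tam~\cite{MT} introduced the \emph{forward-reflected-backward} (FRB) iteration
\[
x_{k+1}=(\operatorname{Id}+\lambda A)^{-1}\big(x_k-2\lambda B(x_k)+\lambda B(x_{k-1})\big).
\]
If a zero exists, the iteration converges for $0<\lambda<1/(2L)$, and Shehu~\cite{Shehu} has shown that this constant is optimal. Wang and Wang~\cite{WW} carried the method over to the problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
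\end{equation}
in which $f$ is proper, lower semicontinuous (lsc) and prox-bounded with threshold $\lambda_f$, the gradient $\nabla g$ is $L$-Lipschitz, and neither function need be convex. Their main result~\cite[Theorem 3.9]{WW} assumes that $\inf F>-\infty$, that $\lambda<\min\{1/(4L),\lambda_f\}$, and that $F(x)+\norm{x-y}^2/(4\lambda)$ has the generalized concave Kurdyka-\L ojasiewicz (KL) property on the set of cluster points of $(x_{k+1},x_k)$. It concludes that a bounded FRB sequence has finite length and converges to a stationary point.

The bound $1/(4L)$ was later raised to $1/(3L)$, and the method was given Bregman and inertial variants; see~\cite{WW2,WTOW}. The best condition known to us is that of Wang, Themelis, Ou and Wang. Suppose that the curvature of $g$ lies in $[\mu,L]$ (Definition~\ref{def:curv}), so that an $L$-Lipschitz gradient corresponds to $\mu=-L$. In the Euclidean case without inertia, \cite[Theorem 3.6]{WTOW} requires
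\begin{equation}\label{old}
\lambda\big(L+2\max\{|\mu|,|L|\}\big)<1.
\end{equation}
By \cite[Example 4.2]{WTOW}, the constant $1/(3L)$ cannot be increased if $f$ is arbitrary and only the Lipschitz constant of $\nabla g$ is known. That example leaves open what happens when negative curvature dominates, or when $f$ is convex or weakly convex.

\emph{The goal of this paper is to find the exact step-size range of FRB for problem~\eqref{problem}, for every curvature interval $[\mu,L]$ of $g$ and every convexity modulus of $f$.}

We exhibit an explicit one-parameter family of open intervals. FRB converges if $[\lambda\mu,\lambda L]$ lies in one of them (Theorem~\ref{thm:main}), and it can cycle if $[\lambda\mu,\lambda L]$ lies in the closure of none (Theorem~\ref{thm:sharp}). For arbitrary lsc $f$ and $(\mu,L)\neq(0,0)$, the critical step-size is
\begin{equation}\label{critical}
\lambda^*=
\begin{cases}
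\dfrac1{3L}&\text{if }\mu\ge-2L,\\[2mm]
\dfrac{|\mu+L|}{\mu^2+\mu L+L^2}&\text{if }\mu<-2L<0,\\[3mm]
\dfrac1{|\mu|}&\text{if }L\le0.
\end{cases}
\end{equation}
This strictly improves~\eqref{old} whenever $\mu<-|L|$. The gain is a factor $5/3$ at $\mu=-2L$ and a factor $2$ at $L=0$. If $\nabla g$ is $L$-Lipschitz and $f+\frac\rho2\norm\cdot^2$ is convex for some $\rho\ge0$, the critical step-size is $\max\{1/(3L),2/(3L+\rho)\}$. For convex $f$ this is $2/(3L)$, which is twice the bound~\eqref{old} and exceeds even the constant for monotone inclusions. The KL property is needed only for $F$, and only at one cluster point. The behavior exactly at the critical step-size is decided in some cases only; see Section~\ref{sec:conclusion}.

Several of our tools are borrowed. The passage from descent to finite length follows the KL scheme of~\cite{ABS}, as in~\cite{WW}. Two-sided curvature inequalities have been used for tight nonconvex analyses of other methods in~\cite{TP,RGP}. Subgradient inequalities between nonconsecutive iterates are familiar from the Zames-Falb multipliers used in~\cite{LRP}. Cycles on regular polygons, symmetrization by cyclic shifts, and their realization by the squared distance to a polytope come from the study of the heavy-ball method by Goujaud, Taylor and Dieuleveut~\cite{GTD}. The contributions here are the explicit region, a merit function that decreases on all of it, and the matching cycles, which combine a two-sided geometric sequence with a slow rotation.

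Section~\ref{sec:prelim} collects the background. Convergence is proved in Section~\ref{sec:conv}, and the cycles are constructed in Section~\ref{sec:sharp}. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $\overline\R=(-\infty,\infty]$. The symbol $\partial$ denotes the limiting subdifferential~\cite{RW}, and $x$ is stationary for $F$ if $0\in\partial F(x)$. The indicator function of a set $P$ is $\delta_P$, and
\[
\prox_{\lambda f}(y)=\argmin_{x\in\Rn}\Big\{f(x)+\frac1{2\lambda}\norm{x-y}^2\Big\}.
\]
For proper lsc $f$, this set is nonempty when $\lambda$ is below the prox-boundedness threshold $\lambda_f$~\cite[Theorem 1.25]{RW}.

\begin{defn}[\cite{WWKL}]
A proper lsc function $F:\Rn\to\overline\R$ has the generalized concave KL property at $\bar x\in\dom\partial F$ if there are a neighborhood $U$ of $\bar x$, a number $\eta>0$, and a concave, strictly increasing $\varphi:[0,\eta)\to\R$ with $\varphi(0+)=\varphi(0)=0$, whose left derivative satisfies
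\[
\varphi'_-\big(F(x)-F(\bar x)\big)\dist\big(0,\partial F(x)\big)\ge1
\]
for all $x\in U$ with $0<F(x)-F(\bar x)<\eta$. We call $\varphi$ a desingularizing function.
\end{defn}

A proper lsc semialgebraic function has this property at every point of $\dom\partial F$~\cite{BDLS}.

\begin{defn}\label{def:curv}
Let $\mu\le L$ be real numbers. A differentiable $g:\Rn\to\R$ has curvature in $[\mu,L]$ if $g-\frac\mu2\norm\cdot^2$ and $\frac L2\norm\cdot^2-g$ are convex.
\end{defn}

\begin{fact}[{\cite[Theorem 2.1.5]{Nes}}]\label{fact:coco}
If $h$ has curvature in $[0,K]$ with $K>0$, then for all $x,y$,
\[
h(y)-h(x)\le\ip{\nabla h(y)}{y-x}-\frac1{2K}\norm{\nabla h(y)-\nabla h(x)}^2.
\]
\end{fact}

\begin{lemma}\label{lem:curv}
Let $g$ have curvature in $[\mu,L]$ with $\mu<L$. For $x,y\in\Rn$, put $d=y-x$ and $e=\nabla g(y)-\nabla g(x)$. Then
\[
g(y)-g(x)\le\ip{\nabla g(x)+\tfrac12e}{d}+\frac{\ip{e-\mu d}{Ld-e}}{2(L-\mu)}
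\quad\text{and}\quad\ip{e-\mu d}{Ld-e}\ge0.
\]
In particular, $\nabla g$ is Lipschitz continuous.
\end{lemma}
\begin{proof}
The first inequality is Fact~\ref{fact:coco} for $h=g-\frac\mu2\norm\cdot^2$ and $K=L-\mu$. Exchanging $x$ and $y$ and adding gives the second, which is equivalent to $\norm{e-\frac{L+\mu}2d}\le\frac{L-\mu}2\norm d$.
\end{proof}

\section{Forward-reflected-backward splitting on the full step-size range}\label{sec:conv}

For problem~\eqref{problem} the method takes the following form.
\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{FRB method.} Given $x_{-1},x_0\in\Rn$ and $\lambda>0$, choose for $k\in\N$
\[
x_{k+1}\in\prox_{\lambda f}\big(x_k-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\]}}
\end{center}
Any sequence obeying this rule is called an \emph{FRB sequence}. Our standing assumptions involve numbers $s\ge0$ and $\mu\le L$:
\begin{itemize}
\item[(A1)] $f:\Rn\to\overline\R$ is proper and lsc. If $s>0$, then $\lambda f+\frac{1-s}2\norm\cdot^2$ is convex.
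\item[(A2)] $g:\Rn\to\R$ has curvature in $[\mu,L]$.
\end{itemize}
Thus $s=0$ imposes no convexity, and $s=1$ means that $f$ is convex. If $f-\frac\sigma2\norm\cdot^2$ is convex for some $\sigma\in\R$, one takes $s=\max\{0,1+\lambda\sigma\}$.

\begin{defn}[Admissible intervals]\label{def:interval}
For $t\in[0,1]$, with the convention $1/0=\infty$, let
\[
q=1+\min\Big\{t,\frac1{s(1+t)}\Big\},\qquad
\gamma=\frac{1+t-q}3,\qquad
p=\frac{(1-\gamma)(1+s+3\gamma s)}{1+qt}.
\]
Set $m(t)=pq+\gamma s$, $\ell(t)=pt-\gamma s$ and $I_s(t)=\big(-m(t),\ell(t)\big)$.
\end{defn}

The step-size condition of this paper is
\begin{equation}\label{step}
[\lambda\mu,\lambda L]\subset I_s(t)\quad\text{for some }t\in[0,1].
\end{equation}
All quantities in Definition~\ref{def:interval} are continuous in $t$. They satisfy $p>0$, $0\le\gamma\le t/3$, $q-t=1-3\gamma$ and $m+\ell=p(q+t)$. There are two cases.
\begin{itemize}
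\item[] \emph{Case A: $st(1+t)\le1$.} Here $\gamma=0$, $q=1+t$, $p(1+qt)=1+s$, and
\begin{equation}\label{caseA}
I_s(t)=\Big(-\frac{(1+s)(1+t)}{1+t+t^2},\ \frac{(1+s)t}{1+t+t^2}\Big).
\end{equation}
\item[] \emph{Case B: $st(1+t)>1$.} Here $1/s=(q-1)(1+t)=qt-3\gamma$, so that
\begin{equation}\label{caseB}
sqt=1+3\gamma s\qquad\text{and}\qquad p=s(1-\gamma).
\end{equation}
\end{itemize}
Case B occurs only if $s>1/2$.

\begin{lemma}\label{lem:param}
We have $m(t)\ge s$ on $[0,1]$ and $\ell(t)>0$ on $(0,1]$. Moreover $m(0)=1+s$, $\ell(1)=(1+s)/3$ and $m(1)\ge2\ell(1)$.
\end{lemma}
\begin{proof}
In Case A, $s(1+qt)\le1+s$ gives $m\ge p\ge s$, and the other claims are read off from~\eqref{caseA}. In Case B, $m\ge p+\gamma s=s$ and $\ell=s((1-\gamma)t-\gamma)\ge st/3>0$. If $t=1$ falls under Case B, then $3\gamma s=s-1/2$. Hence $\ell(1)=s-2\gamma s=(1+s)/3$ and $m(1)-2\ell(1)=3\gamma(s-p)\ge0$.
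\end{proof}

\subsection{Basic properties}\label{sec:basic}

Replacing $(f,g,\lambda,\mu,L)$ by $(\lambda f,\lambda g,1,\lambda\mu,\lambda L)$ changes neither the FRB sequences, nor $s$, nor condition~\eqref{step}. We therefore take $\lambda=1$ in this subsection. Put $\tilde f=f+\frac{1-s}2\norm\cdot^2$, $v_k=\nabla g(x_k)$, and
\begin{equation}\label{notation}
d_k=x_{k+1}-x_k,\qquad e_k=v_{k+1}-v_k,\qquad u_{k+1}=x_k-sx_{k+1}-2v_k+v_{k-1}.
\end{equation}

\begin{lemma}\label{lem:subgrad}
The inclusion $x_{k+1}\in\prox_f(x_k-2v_k+v_{k-1})$ holds if and only if
\begin{equation}\label{subgrad}
\tilde f(x)\ge\tilde f(x_{k+1})+\ip{u_{k+1}}{x-x_{k+1}}\quad\text{for all }x\in\Rn.
\end{equation}
\end{lemma}
\begin{proof}
The inclusion says that $x_{k+1}$ minimizes $\tilde f+\frac s2\norm\cdot^2-\ip{x_k-2v_k+v_{k-1}}{\cdot}$. For $s=0$ this is exactly~\eqref{subgrad}. For $s>0$ the function $\tilde f$ is convex, and~\eqref{subgrad} is the optimality condition.
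\end{proof}

For the rest of the subsection, fix an FRB sequence and a number $t$ satisfying~\eqref{step}. By continuity we may assume $t>0$. Choose $0<\epsilon<(m+\ell)/2$ with $[\mu,L]\subset[-m+\epsilon,\ell-\epsilon]$, and let
\[
\kappa=\frac1{2p}\Big(1-\frac{1+\gamma}{q+t}\Big),\qquad M_1=\frac{\kappa\epsilon^2}{3(1+\gamma)}.
\]
Both numbers are positive, because $q+t\ge1+t>1+\gamma$.

\begin{defn}[Merit values]\label{def:merit}
For $k\ge1$, define
\begin{align*}
D_k&=\tilde f(x_k)-\tilde f(x_{k+1})+\ip{u_{k+1}}{d_k},\\
G_k&=\gamma D_k+\ip{e_{k-1}}{d_k}+\frac p2\norm{d_k}^2,\\
H_k&=F(x_k)-\frac{G_k}{1+\gamma}+M_1\big(2\norm{d_{k-1}}^2+\norm{d_{k-2}}^2\big),
\end{align*}
and $\Delta_k=\big(\norm{d_k}^2+\norm{d_{k-1}}^2+\norm{d_{k-2}}^2\big)^{1/2}$.
\end{defn}

These numbers are finite, since $x_k\in\dom f$ for $k\ge1$. The quantity $D_k\ge0$ is the slack in~\eqref{subgrad} at $x=x_k$. In Case B the merit value carries part of this slack over to the next iteration.

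\begin{theorem}\label{thm:descent}
For every $k\ge1$, we have $H_k-H_{k+1}\ge M_1\Delta_k^2$.
\end{theorem}
\begin{proof}
The definitions of $D_k$, $\tilde f$ and $u_{k+1}$ give the identity
\begin{equation}\label{fid}
f(x_{k+1})-f(x_k)=-D_k-\frac{1+s}2\norm{d_k}^2-\ip{v_k+e_{k-1}}{d_k}.
\end{equation}
Let $Q_k=\ip{e_k+md_k}{\ell d_k-e_k}$. Lemma~\ref{lem:curv} for the interval $[-m+\epsilon,\ell-\epsilon]$ yields
\begin{equation}\label{Qpos}
Q_k\ge\epsilon(m+\ell-\epsilon)\norm{d_k}^2\ge\epsilon^2\norm{d_k}^2.
\end{equation}
The same lemma for $[-m,\ell]$, added to~\eqref{fid}, yields
\begin{equation}\label{one}
F(x_{k+1})-F(x_k)\le-D_k-\frac{1+s}2\norm{d_k}^2-\ip{e_{k-1}}{d_k}+\frac12\ip{e_k}{d_k}+\frac{Q_k}{2p(q+t)}.
\end{equation}

Next we compare $x_k$ with $x_{k+2}$. By~\eqref{subgrad},
\[
D_k+D_{k+1}+\ip{u_{k+2}-u_{k+1}}{d_k}=\tilde f(x_k)-\tilde f(x_{k+2})+\ip{u_{k+2}}{x_{k+2}-x_k}\ge0.
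\]
Since $D_k\ge0$ and $0\le\gamma\le1$, it follows that
\[
-(1+\gamma)D_k\le-2\gamma D_k\le\gamma(D_{k+1}-D_k)+\gamma\ip{d_k-sd_{k+1}-2e_k+e_{k-1}}{d_k}.
\]
Multiply~\eqref{one} by $1+\gamma$ and insert this bound to get
\begin{equation}\label{two}
\begin{split}
(1+\gamma)\big(F(x_{k+1})-F(x_k)\big)\le{}&\gamma(D_{k+1}-D_k)-\ip{e_{k-1}}{d_k}-\gamma s\ip{d_k}{d_{k+1}}\\
&+\frac{(1+\gamma)Q_k}{2p(q+t)}+T_k,
\end{split}
\end{equation}
where
\[
T_k=\frac{1-3\gamma}2\ip{e_k}{d_k}-\frac{1-\gamma+s(1+\gamma)}2\norm{d_k}^2.
\]

Put $w_k=e_k+\gamma sd_k$. Then
\[
Q_k=\ip{w_k+pqd_k}{ptd_k-w_k}=-\norm{w_k}^2-p(1-3\gamma)\ip{w_k}{d_k}+p^2qt\norm{d_k}^2.
\]
The definition of $p$ can be written as $p(1+qt)-\gamma s(1-3\gamma)=1-\gamma+s(1+\gamma)$. Therefore
\[
T_k=-\frac{Q_k}{2p}-\frac{\norm{w_k}^2}{2p}-\frac p2\norm{d_k}^2
\le-\frac{Q_k}{2p}+\ip{w_k}{d_{k+1}}+\frac p2\norm{d_{k+1}}^2-\frac p2\norm{d_k}^2,
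\]
where the inequality is $\norm{w_k+pd_{k+1}}^2\ge0$. Substituting into~\eqref{two} gives
\[
(1+\gamma)\big(F(x_{k+1})-F(x_k)\big)\le G_{k+1}-G_k-\kappa Q_k.
\]
By~\eqref{Qpos}, the quantity $F(x_k)-G_k/(1+\gamma)$ drops by at least $3M_1\norm{d_k}^2$ from $k$ to $k+1$. The last term of $H_k$ drops by $M_1(\norm{d_{k-1}}^2+\norm{d_{k-2}}^2-2\norm{d_k}^2)$. The two amounts add up to $M_1\Delta_k^2$.
\end{proof}

The next two estimates tie the merit values to the objective.

\begin{lemma}\label{lem:est}
There are $M_2,M_3>0$ such that for all $k\ge1$,
\[
|H_k-F(x_k)|\le M_2\Delta_k^2\qquad\text{and}\qquad\dist\big(0,\partial F(x_k)\big)\le M_3\Delta_k.
\]
\end{lemma}
\begin{proof}
By~\eqref{subgrad}, $\tilde f(x_{k+1})\ge\tilde f(x_k)+\ip{u_k}{d_k}$. Hence
\[
0\le D_k\le\ip{u_{k+1}-u_k}{d_k}=\ip{d_{k-1}-sd_k-2e_{k-1}+e_{k-2}}{d_k}.
\]
Also $u_k\in\partial\tilde f(x_k)$, so the rule for adding a $C^1$ function~\cite[Exercise 8.8]{RW} gives
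\[
-d_{k-1}+e_{k-1}-e_{k-2}=u_k-(1-s)x_k+v_k\in\partial F(x_k).
\]
Both claims now follow from the Lipschitz continuity of $\nabla g$.
\end{proof}

\begin{theorem}\label{thm:cluster}
Suppose that $(x_k)$ is bounded, and let $x^*$ be a cluster point. Then $\sum_k\Delta_k^2<\infty$, both $H_k$ and $F(x_k)$ converge to $F(x^*)$, and $0\in\partial F(x^*)$.
\end{theorem}
\begin{proof}
The proper lsc function $F$ is bounded below on bounded sets, so $(H_k)$ is bounded below by Lemma~\ref{lem:est}. By Theorem~\ref{thm:descent}, $(H_k)$ converges and $\sum_k\Delta_k^2<\infty$. Thus $F(x_k)$ has the same finite limit. Let $x_{k_j}\to x^*$. As $(u_k)$ is bounded, \eqref{subgrad} gives $\limsup_j\tilde f(x_{k_j})\le\tilde f(x^*)$. Together with lower semicontinuity, this shows that $F(x_{k_j})\to F(x^*)$. Since $\dist(0,\partial F(x_{k_j}))\to0$, the closedness property of the limiting subdifferential gives $0\in\partial F(x^*)$.
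\end{proof}

For arbitrary, weakly convex or convex $f$, coercivity of $F$ guarantees boundedness.

\begin{theorem}\label{thm:bounded}
If $s\le1$ and $F$ is coercive, then $(x_k)$ is bounded.
\end{theorem}
\begin{proof}
We have $p+\ell\le1+s$. Indeed, in Case A, $p+\ell=p(1+t)\le p(1+qt)=1+s$, and in Case B, $\ell\le p\le s\le1$. Adding $g(x_{k+1})-g(x_k)\le\ip{v_k}{d_k}+\frac\ell2\norm{d_k}^2$ to~\eqref{fid}, we obtain
\[
F(x_k)-F(x_{k+1})\ge D_k+\ip{e_{k-1}}{d_k}+\frac{1+s-\ell}2\norm{d_k}^2\ge G_k.
\]
Hence $F(x_{k+1})+\gamma F(x_k)\le(1+\gamma)H_k\le(1+\gamma)H_1$. Since $\inf F>-\infty$, the values $F(x_{k+1})$, $k\ge1$, are bounded above.
\end{proof}

\subsection{Convergence under the generalized concave KL property of the objective}

We return to a general step-size. Now $H_k$ denotes $1/\lambda$ times the merit value of the rescaled problem. With this convention, Theorems~\ref{thm:descent}, \ref{thm:cluster} and~\ref{thm:bounded} and Lemma~\ref{lem:est} remain valid after rescaling $M_1,M_2,M_3$.

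\begin{theorem}[Global convergence of FRB]\label{thm:main}
Assume (A1), (A2) and~\eqref{step}. Let $(x_k)$ be a bounded FRB sequence. Suppose that $F$ has the generalized concave KL property, with desingularizing function $\varphi$, at some cluster point $x^*$. Put $r_k=H_k-F(x^*)$.

(i) The sequence has finite length. More precisely, $r_k\downarrow0$, and there are $M>0$ and $k_0\in\N$ such that
\begin{equation}\label{length}
\sum_{k=i}^\infty\norm{x_{k+1}-x_k}\le M\big(\varphi(r_i/2)+\sqrt{r_i}\big)\qquad\text{for all }i\ge k_0.
\end{equation}

(ii) The sequence converges to $x^*$, and $0\in\partial F(x^*)$.
\end{theorem}
\begin{proof}
(i) Theorems~\ref{thm:descent} and~\ref{thm:cluster} show that $r_k\downarrow0$. Let $U$ and $\eta$ be given by the KL property, and choose $k_1\ge1$ such that $r_k<\eta$ and $F(x_k)-F(x^*)<\eta$ for $k\ge k_1$. Set
\[
M=\frac2{M_1}\max\big\{M_3,\sqrt{2M_2}\big\},\qquad\psi(r)=M\big(\varphi(r/2)+\sqrt r\big).
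\]
We claim that
\begin{equation}\label{key}
\Delta_k\le\psi(r_k)-\psi(r_{k+1})\qquad\text{whenever }k\ge k_1\text{ and }x_k\in U.
\end{equation}
If $r_k=0$, then $r_{k+1}=\Delta_k=0$ by Theorem~\ref{thm:descent}. So let $r_k>0$.

Case 1: $M_2\Delta_k^2\le r_k/2$. Lemma~\ref{lem:est} gives $F(x_k)-F(x^*)\ge r_k/2>0$. The KL inequality at $x_k$ and the monotonicity of $\varphi'_-$ imply $M_3\Delta_k\,\varphi'_-(r_k/2)\ge1$. By concavity and Theorem~\ref{thm:descent},
\[
\varphi(r_k/2)-\varphi(r_{k+1}/2)\ge\varphi'_-(r_k/2)\,\frac{M_1\Delta_k^2}2\ge\frac{M_1}{2M_3}\Delta_k.
\]

Case 2: $M_2\Delta_k^2>r_k/2$. Then
\[
\sqrt{r_k}-\sqrt{r_{k+1}}\ge\frac{M_1\Delta_k^2}{2\sqrt{r_k}}\ge\frac{M_1}{2\sqrt{2M_2}}\Delta_k.
\]
Both summands of $\psi$ are increasing, so~\eqref{key} holds in either case.

Since $x^*$ is a cluster point and $\psi(r_k)\to0$, there is $k_0\ge k_1$ such that $U$ contains the closed ball with center $x^*$ and radius $\norm{x_{k_0}-x^*}+\psi(r_{k_0})$. If $x_{k_0},\dots,x_k\in U$, then summing~\eqref{key} gives $\norm{x_{k+1}-x_{k_0}}\le\psi(r_{k_0})$, so $x_{k+1}\in U$. By induction, \eqref{key} holds for all $k\ge k_0$, and summation proves~\eqref{length}.

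(ii) A sequence of finite length converges, necessarily to its cluster point $x^*$. Stationarity was shown in Theorem~\ref{thm:cluster}.
\end{proof}

\begin{remark}[Comparison with earlier results]
For $s=0$ we have $I_0(1)=(-2/3,1/3)$, so~\eqref{step} holds under the step-size assumption of~\cite[Theorem 3.9]{WW}. The function $H(x,y)=F(x)+\norm{x-y}^2/(4\lambda)$ used there satisfies $H(x,x)=F(x)$ and $\partial H(x,x)=\partial F(x)\times\{0\}$. Hence every desingularizing function of $H$ at $(x^*,x^*)$, including the exact modulus, is one of $F$ at $x^*$. Theorem~\ref{thm:main} therefore applies whenever that theorem does. For power functions $\varphi$, the transfer of the KL property from $F$ to $H$ is due to Li and Pong~\cite[Theorem 3.6]{LP}.
\end{remark}

The usual KL rates, obtained in~\cite{WW} for $\lambda<1/(4L)$, extend to the whole range.

\begin{corollary}
In Theorem~\ref{thm:main}, let $\varphi(r)=cr^{1-\theta}$ with $\theta\in[1/2,1)$. If $\theta=1/2$, then $x_k\to x^*$ R-linearly. If $\theta>1/2$, then $\norm{x_k-x^*}=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
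\end{corollary}
\begin{proof}
We may assume that $r_k>0$ for all $k$, as otherwise the sequence is eventually constant. For large $k$, both cases in the proof above give $\Delta_k\ge c_1r_k^\theta$, and hence $r_k-r_{k+1}\ge c_2r_k^{2\theta}$, with constants $c_1,c_2>0$. For $\theta=1/2$ this is geometric decay. For $\theta>1/2$, convexity of $r\mapsto r^{1-2\theta}$ gives $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)c_2$, so $r_k=O(k^{-1/(2\theta-1)})$. Finally, $\norm{x_k-x^*}=O(r_k^{1-\theta})$ by~\eqref{length}.
\end{proof}

\section{Sharpness of the step-size range}\label{sec:sharp}

\begin{defn}
The parameters $(\lambda,s,\mu,L)$ admit a cycle if there are $n\ge1$, a polytope $P\subset\Rn$, and a semialgebraic $g$ with curvature in $[\mu,L]$, such that FRB has a nonconstant periodic sequence for $g$ and
\[
f=\delta_P-\frac{1-s}{2\lambda}\norm\cdot^2.
\]
\end{defn}

Such a problem satisfies (A1) and (A2), it has $\lambda_f=\infty$, and its objective is coercive and semialgebraic. So among the hypotheses of Theorem~\ref{thm:main}, only~\eqref{step} fails.

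In the constructions we again rescale to $\lambda=1$ and use the notation~\eqref{notation}. Since $\tilde f=\delta_P$, Lemma~\ref{lem:subgrad} says that a periodic sequence in $P$ is an FRB sequence exactly when $u_k$ is normal to $P$ at $x_k$ for every $k$.

We will use the following computation twice. Identify $\R^2$ with $\mathbb C$, and let $x_k=c\,\mathrm e^{\mathrm ik\theta}$ and $v_k=\beta x_k$. With $z=\mathrm e^{-\mathrm i\theta}$, we have $u_k=\alpha x_k$, where
\begin{equation}\label{alpha}
\alpha=z-s-\beta(2z-z^2)=1-s-\beta-\mathrm i\theta+O(\theta^2)\qquad(\theta\to0),
\end{equation}
uniformly for bounded $\beta\in\mathbb C$.

Two low-dimensional examples come first. For $s=0$, the obstruction in (i) is the known one~\cite[Example 4.2]{WTOW}.

\begin{proposition}\label{prop:simple}
The parameters admit a cycle (i) in $\R$, if $3\lambda L\ge1+s$; (ii) in $\R^2$, if $\lambda\mu<-(1+s)$.
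\end{proposition}
\begin{proof}
(i) Take $P=[-1,1]$, $g(x)=Lx^2/2$ and $x_k=(-1)^k$. Then $u_k=(3L-1-s)x_k$ is normal to $P$ at $x_k$.

(ii) Take $g=\frac\mu2\norm\cdot^2$ and $x_k=\mathrm e^{\mathrm ik\theta}$ with $\theta=2\pi/N$, and let $P$ be the regular $N$-gon with these vertices. The vector $\alpha x_k$ is normal to $P$ at $x_k$ when $|\arg\alpha|\le\theta/2$. By~\eqref{alpha} with $\beta=\mu$, we have $|\arg\alpha|=\theta/(1-s-\mu)+O(\theta^2)$. Since $1-s-\mu>2$, every large $N$ works.
\end{proof}

The remaining cycles live in higher dimensions. For $N$-periodic sequences $a,b$ in a Euclidean space and $j\in\Z$, define
\[
\Gamma_j(a,b)=\sum_{k\bmod N}\ip{a_k}{b_k-b_{k-j}}.
\]
Let $\mu<L$. To any two sequences $x,v$ we associate $u$ by~\eqref{notation}, and also
\begin{equation}\label{ab}
a=v-\mu x,\qquad b=\frac{Lx-v}{L-\mu}=x-\frac a{L-\mu}.
\end{equation}
The next lemma adapts the symmetrization of~\cite{GTD} to two functions.

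\begin{lemma}\label{lem:interp}
Let $\mu<L$, and let $x,v$ be $N$-periodic sequences in a Euclidean space, with $x$ nonconstant. If $\Gamma_j(u,x)\ge0$ and $\Gamma_j(a,b)\ge0$ for all $j$, then $(1,s,\mu,L)$ admits a cycle.
\end{lemma}
\begin{proof}
Form the stacked vectors $\mathbf x_k=(x_{k+1},\dots,x_{k+N})$, and likewise $\mathbf v_k,\mathbf u_k,\mathbf a_k,\mathbf b_k$. They obey the same linear relations as the original sequences, and
\[
\ip{\mathbf u_k}{\mathbf x_k-\mathbf x_i}=\Gamma_{k-i}(u,x)\ge0,\qquad
\ip{\mathbf a_k}{\mathbf b_k-\mathbf b_i}=\Gamma_{k-i}(a,b)\ge0.
\]
So $\mathbf u_k$ is normal to $P=\conv\{\mathbf x_i\}$ at $\mathbf x_k$, and $\mathbf a_k$ is normal to $P'=\conv\{\mathbf b_i\}$ at $\mathbf b_k$. By~\eqref{ab}, the latter means that $\proj_{P'}(\mathbf x_k)=\mathbf b_k$. The semialgebraic function
\[
g=\frac\mu2\norm\cdot^2+\frac{L-\mu}2\dist^2(\cdot,P')
\]
has curvature in $[\mu,L]$, and $\nabla g(\mathbf x_k)=\mu\mathbf x_k+(L-\mu)(\mathbf x_k-\mathbf b_k)=\mathbf v_k$. Hence $(\mathbf x_k)$ is an FRB sequence.
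\end{proof}

Fix $t\in(0,1)$, so that $q>1$. The proof of Theorem~\ref{thm:descent} discards the terms $Q_k$ and $\norm{w_k+pd_{k+1}}^2$, and we now write down a real sequence for which both vanish. Let $(x_k)_{k\in\Z}$ have increments
\[
d_k=q^k\quad(k\le0),\qquad d_k=(-t)^k\quad(k\ge0).
\]
These are absolutely summable with positive sum. We normalize the sequence so that its limits satisfy $x_\infty=-x_{-\infty}>0$. Put
\[
v_k=-px_{k+1}-\gamma sx_k.
\]
Then $e_k=-md_k$ for $k<0$, and $e_k=\ell d_k$ for $k\ge0$. Define $u,a,b$ by~\eqref{notation} and~\eqref{ab}. Let $\Gamma_j^\infty$ be defined like $\Gamma_j$, but with the sum over $\Z$. These sums converge absolutely.

\begin{lemma}\label{lem:pulse}
Suppose that $\mu<-m(t)$ and $\ell(t)<L$. There are $W\in\R$ and $\varepsilon>0$ such that, for all $j\in\Z$,
\[
\text{(i)}\quad\Gamma_j^\infty(a,b)\ge jW+\varepsilon|j|,\qquad\qquad
\text{(ii)}\quad\Gamma_j^\infty(u,x)\ge-jW.
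\]
\end{lemma}
\begin{proof}
(i) We have $x_k\le x_0$ for $k\le0$, and $x_k\ge x_0$ for $k\ge0$. Hence $v_k=h'(x_k)$ for a $C^1$ function $h$ with $h''=-m$ to the left of $x_0$ and $h''=\ell$ to the right. As $h$ is quadratic between any two consecutive points,
\begin{equation}\label{W}
W:=h(x_\infty)-h(x_{-\infty})=\sum_k\big(v_k+\tfrac12e_k\big)d_k.
\end{equation}
The function $h(y)-\mu y^2/2$ has curvature in $[0,\ell-\mu]$ and derivative $a_k$ at $x_k$. Apply Fact~\ref{fact:coco} to it at the points $x_{k-j},x_k$ and sum over $k$. Since $x_\infty^2=x_{-\infty}^2$, we get
\[
jW\le\Gamma_j^\infty(a,x)-\frac{A_j}{\ell-\mu},\qquad\text{where }A_j=\frac12\sum_k(a_k-a_{k-j})^2.
\]
Because $a_\infty=-a_{-\infty}$, telescoping shows that $\Gamma_j^\infty(a,a)=A_j$. Thus, by~\eqref{ab},
\[
\Gamma_j^\infty(a,b)\ge jW+\Big(\frac1{\ell-\mu}-\frac1{L-\mu}\Big)A_j,
\]
and the coefficient of $A_j$ is positive. Since $\mu<-m$, the function $h'(y)-\mu y$ is strictly increasing, so $a_\infty>a_{-\infty}$. This forces $A_j>0$ for $j\ne0$. It also gives an integer $K$ with $a_k-a_i\ge a_\infty>0$ whenever $k\ge K$ and $i\le-K$, so that $A_j\ge\frac12a_\infty^2(|j|-2K)$. Therefore $\inf_{j\ne0}A_j/|j|>0$, which proves (i).

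(ii) \emph{Step 1: correlations.} Let $R_l=R_{-l}=\sum_kd_kd_{k+l}$. The number $d_{k+1}+td_k$ equals $(q+t)q^k$ for $k<0$ and vanishes for $k\ge0$. Hence, with $c=(q+t)/(q^2-1)>0$,
\begin{equation}\label{R}
R_{l+1}+tR_l=\sum_kd_{k-l}(d_{k+1}+td_k)=c\,q^{-l}\qquad(l\ge-1).
\end{equation}
Comparing $l=-1$ with $l=0$ gives
\begin{equation}\label{R1}
(q-t)R_1=(1-qt)R_0.
\end{equation}

\emph{Step 2: equality for $j=1$.} The normalization of $x$ gives $\sum_kx_{k+1}d_k=-\sum_kx_kd_k=R_0/2$. Using~\eqref{W} and $e_k=-pd_{k+1}-\gamma sd_k$, we find
\begin{align*}
2\big(\Gamma_1^\infty(u,x)+W\big)&=-(1+s)R_0+\sum_ke_kd_k-2\sum_ke_{k-1}d_k\\
&=(2p-1-s-\gamma s)R_0+(2\gamma s-p)R_1.
\end{align*}
In Case A, $R_1=(1-qt)R_0$, and the right side is $\big(p(1+qt)-1-s\big)R_0=0$. In Case B, by~\eqref{caseB} and~\eqref{R1}, it is $s(1-qt)R_0-s(q-t)R_1=0$. So the numbers $S_j=\Gamma_j^\infty(u,x)+jW$ satisfy $S_0=S_1=0$.

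\emph{Step 3: second differences.} We have $u_k=\chi_0x_k+\chi_1x_{k-1}+\chi_2x_{k-2}$, where
\[
\chi_0=2p-s,\qquad\chi_1=1-p+2\gamma s,\qquad\chi_2=-\gamma s.
\]
Summation by parts gives
\[
C_j:=S_{j+1}-2S_j+S_{j-1}=\sum_k(u_{k+1}-u_k)d_{k-j}=\chi_0R_j+\chi_1R_{j-1}+\chi_2R_{j-2}.
\]
Write $\chi(z)=\chi_0+\chi_1z+\chi_2z^2$. By~\eqref{R},
\begin{align}
C_{j+1}+tC_j&=c\,q^{-j}\chi(q)&&(j\ge1,\text{ and also }j=0\text{ if }\chi_2=0),\label{fwd}\\
C_{-j-1}+tC_{-j}&=c\,q^{-j}\chi(1/q)&&(j\ge-1).\label{bwd}
\end{align}
We claim that $C_0$, $C_1$, $\chi(q)$ and $\chi(1/q)$ are nonnegative.

In Case A, put $\zeta=qt\in(0,2)$. Then $s\zeta\le1$, $p=(1+s)/(1+\zeta)$ and $R_1=(1-\zeta)R_0$. Moreover $\chi_0=1+p(1-\zeta)$, $\chi_1=1-p$ and $\chi_2=0$. Hence
\[
C_0=(2-\zeta)R_0>0,\qquad C_1=(2-\zeta)(1-p\zeta)R_0=\frac{(2-\zeta)(1-s\zeta)}{1+\zeta}R_0\ge0.
\]
The signs of $\chi(q)$ and $\chi(1/q)$ follow from~\eqref{fwd} with $j=0$ and~\eqref{bwd} with $j=-1$.

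In Case B, \eqref{caseB} gives $\chi(z)=s\big(1-2\gamma+(qt-1)z-\gamma z^2\big)$. Substituting $t=q-1+3\gamma$, we obtain
\[
\chi(q)=s(q^2-1)(q-1+2\gamma)>0,\qquad q^2\chi(1/q)=s(q^2-1)(q+\gamma)>0.
\]
Furthermore $C_1=s\big((q-t)R_1-(1-qt)R_0\big)=0$ by~\eqref{R1}, and then $C_0>0$ by~\eqref{bwd} with $j=-1$. The claim is proved.

\emph{Step 4: summation.} Suppose that a sequence $(y_i)_{i\ge0}$ satisfies $y_0\ge0$ and $y_{i+1}+ty_i\ge0$ for all $i$. Then its partial sums are nonnegative, because
\[
\sum_{i=0}^jy_i=y_0\,\frac{1-(-t)^{j+1}}{1+t}+\sum_{i=1}^j(y_i+ty_{i-1})\,\frac{1-(-t)^{j-i+1}}{1+t}.
\]
By Step 3, this applies to $(C_1,C_2,\dots)$ and to $(C_0,C_{-1},\dots)$. Therefore
\[
S_{j+1}-S_j=\sum_{i=1}^jC_i\ge0\quad(j\ge1),\qquad S_{-j-1}-S_{-j}=\sum_{i=0}^jC_{-i}\ge0\quad(j\ge0).
\]
As $S_0=S_1=0$, every $S_j$ is nonnegative.
\end{proof}

The sequence just constructed is not periodic, and the terms $\pm jW$ have no fixed sign. We close the sequence up by a slow drift, and cancel the two terms together by adding a slow rotation.

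\begin{proposition}\label{prop:cycle}
If $\lambda\mu<-m(t)$ and $\ell(t)<\lambda L$ for some $t\in(0,1)$, then the parameters admit a cycle.
\end{proposition}
\begin{proof}
Let $\lambda=1$, and take $x,v,u,a,b,W,\varepsilon$ from Lemma~\ref{lem:pulse}. Below, $N$ is a large even integer, and $K_1,K_2,K_3$ are positive constants independent of $N$ and $j$.

\emph{Step 1: closing up.} Let $x^N$ be the $N$-periodic sequence with
\[
x_k^N=x_k-\frac{2x_\infty}Nk\qquad(-N/2\le k<N/2).
\]
Each of $v,u,a,b$ is a fixed finite linear combination of shifts of $x$. Let $v^N,u^N,a^N,b^N$ be the same combinations of shifts of $x^N$. They still satisfy~\eqref{notation} and~\eqref{ab}.

For $-N/2\le k<N/2$, the increment $d_k^N$ of $x^N$ equals $d_k-2x_\infty/N$, except that the last one has the extra term $x_{-N/2}-x_{N/2}+2x_\infty$, which tends to $0$. Thus, over this window, $\max_k|x_k^N|$ and $\sum_k|d_k^N|$ stay bounded, and $\sum_k(d_k^N-d_k)^2\to0$. The first two facts imply
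\begin{equation}\label{linear}
|\Gamma_j(u^N,x^N)|\le K_1|j|,\qquad|\Gamma_j(a^N,b^N)|\le K_1|j|.
\end{equation}
The third, together with $d_k\to0$ as $|k|\to\infty$, implies that for every fixed $l$,
\[
V_l^N:=\frac12\sum_{k\bmod N}(x_k^N-x_{k-l}^N)^2\ \longrightarrow\ V_l:=\frac12\sum_{k\in\Z}(x_k-x_{k-l})^2.
\]
Expanding squares and telescoping, with $x_\infty^2=x_{-\infty}^2$, gives for all integers $i,i',j$
\[
\sum_{k\in\Z}x_{k+i}(x_{k+i'}-x_{k+i'-j})=V_{i-i'+j}-V_{i-i'}.
\]
The same identity holds for $x^N$ and $V^N$, with the sum over one period. By bilinearity, for every fixed $j$,
\begin{equation}\label{limit1}
\Gamma_j(u^N,x^N)\to\Gamma_j^\infty(u,x),\qquad\Gamma_j(a^N,b^N)\to\Gamma_j^\infty(a,b).
\end{equation}

\emph{Step 2: the rotation.} Let $\theta=2\pi/N$, $\omega=-1-W/\varepsilon$ and $\beta=-m+\mathrm i\omega\theta$. Define planar sequences
\[
x_k^\circ=\frac1\theta\sqrt{\frac\varepsilon N}\,\mathrm e^{\mathrm ik\theta},\qquad v_k^\circ=\beta x_k^\circ,
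\]
and let $u^\circ,a^\circ,b^\circ$ be associated with them. For $\xi,\xi'\in\mathbb C$ and $Z=\xi\overline{\xi'}$, direct calculation gives
\begin{equation}\label{rot}
\Gamma_j(\xi x^\circ,\xi'x^\circ)=\frac\varepsilon{\theta^2}\big((1-\cos j\theta)\operatorname{Re}Z+\sin(j\theta)\operatorname{Im}Z\big).
\end{equation}
By~\eqref{alpha} and~\eqref{ab}, the values of $Z$ for the pairs $(u^\circ,x^\circ)$ and $(a^\circ,b^\circ)$ are, respectively,
\[
c_f+\mathrm i\frac W\varepsilon\theta+O(\theta^2)\qquad\text{and}\qquad
\frac{(\beta-\mu)(L-\bar\beta)}{L-\mu}=c_g+\mathrm i\omega\theta+O(\theta^2).
\]
Here $c_f=1-s+m$ is positive by Lemma~\ref{lem:param}, and $c_g=(-m-\mu)(L+m)/(L-\mu)$ is positive by hypothesis. So for every fixed $j$,
\begin{equation}\label{limit2}
\Gamma_j(u^\circ,x^\circ)\to\frac{\varepsilon c_f}2j^2+Wj,\qquad
\Gamma_j(a^\circ,b^\circ)\to\frac{\varepsilon c_g}2j^2-(W+\varepsilon)j.
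\end{equation}
For $|j|\le N/2$ we have $1-\cos j\theta\ge2j^2\theta^2/\pi^2$ and $|\sin j\theta|\le|j|\theta$. Hence~\eqref{rot} also gives, for large $N$,
\begin{equation}\label{quadratic}
\min\big\{\Gamma_j(u^\circ,x^\circ),\,\Gamma_j(a^\circ,b^\circ)\big\}\ge K_2j^2-K_3|j|\qquad(|j|\le N/2).
\end{equation}

\emph{Step 3: the direct sum.} We apply Lemma~\ref{lem:interp} to the sequences $(x^N,x^\circ)$ and $(v^N,v^\circ)$ in $\R^3$. As $\Gamma_j$ is $N$-periodic in $j$ and $\Gamma_0=0$, it suffices to show that
\[
\Gamma_j(u^N,x^N)+\Gamma_j(u^\circ,x^\circ)>0,\qquad\Gamma_j(a^N,b^N)+\Gamma_j(a^\circ,b^\circ)>0
\]
for $1\le|j|\le N/2$. By~\eqref{linear} and~\eqref{quadratic}, this holds when $|j|>(K_1+K_3)/K_2$. The remaining values of $j$ form a finite set that does not depend on $N$. For each of them, \eqref{limit1}, \eqref{limit2} and Lemma~\ref{lem:pulse} show that the two sums have limits at least $\varepsilon c_fj^2/2$ and $\varepsilon c_gj^2/2$. So all the inequalities hold once $N$ is large.
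\end{proof}

We can now prove the converse of Theorem~\ref{thm:main}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\lambda>0$, $s\ge0$ and $\mu\le L$. If there is no $t\in[0,1]$ with $[\lambda\mu,\lambda L]\subset[-m(t),\ell(t)]$, then $(\lambda,s,\mu,L)$ admits a cycle.
\end{theorem}
\begin{proof}
By hypothesis, the relatively open sets
\[
J_1=\{t\in[0,1]:\lambda\mu<-m(t)\},\qquad J_2=\{t\in[0,1]:\lambda L>\ell(t)\}
\]
cover $[0,1]$. If $0\in J_1$ or $1\in J_2$, then Proposition~\ref{prop:simple} applies, by Lemma~\ref{lem:param}. Otherwise $0\in J_2\setminus J_1$ and $1\in J_1\setminus J_2$. As $[0,1]$ is connected, the two sets share a point $t$, which must lie in $(0,1)$. Then Proposition~\ref{prop:cycle} applies.
\end{proof}

For a class of problems, call $\lambda^*$ the \emph{critical step-size} if Theorem~\ref{thm:main} applies for every $\lambda<\lambda^*$, while for every $\lambda>\lambda^*$ some coercive semialgebraic problem in the class has a nonconstant periodic FRB sequence.

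\begin{corollary}\label{cor:critical}
Let $g$ range over the functions with curvature in $[\mu,L]\ne\{0\}$, in all dimensions.

(i) For arbitrary proper lsc $f$, the critical step-size is given by~\eqref{critical}.

(ii) Let $\rho\ge0$. For $f$ such that $f+\frac\rho2\norm\cdot^2$ is convex, it is
\[
\max\Big\{\frac1{3L},\frac2{3L+\rho}\Big\}\quad\text{if }\mu\ge-2L,\qquad
\max\Big\{\frac1{|\mu|},\frac2{|\mu|+\rho}\Big\}\quad\text{if }L\le0.
\]

(iii) For convex $f$ and $L>0$, it is $2/(3L)$ if $\mu\ge-\frac{17}8L$. Otherwise it is $\ell(t)/L$, where $s=1$ and $t\in(0,1)$ solves $m(t)/\ell(t)=|\mu|/L$.
\end{corollary}
\begin{proof}
We begin with two observations, valid for any $s$. If $\mu\ge-2L$ and $3\lambda L<1+s$, then~\eqref{step} holds with $t=1$, by Lemma~\ref{lem:param}. If $L\le0$ and $\lambda|\mu|<1+s$, then it holds for small $t>0$. When the respective inequality for $\lambda$ is strictly reversed, Proposition~\ref{prop:simple} gives a cycle. Taking $s=\max\{0,1-\lambda\rho\}$ proves (ii), because $(1-s)/\lambda\le\rho$ places the cycling problem in the class. Taking $s=0$ proves the first and third lines of~\eqref{critical}.

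Now let $s\in\{0,1\}$ and $\mu<0<L$, and suppose that $m(t)/\ell(t)=|\mu|/L$ for some $t\in(0,1)$. With $\lambda^*=\ell(t)/L$ we have $I_s(t)=(\lambda^*\mu,\lambda^*L)$. So $\lambda^*$ is critical, by Theorem~\ref{thm:main} and Proposition~\ref{prop:cycle}. For $s=0$ and $\mu<-2L$, the choice $t=L/|\mu+L|$ in~\eqref{caseA} gives the second line of~\eqref{critical}.

For $s=1$ and $t=1$, we have $q=3/2$, $\gamma=1/6$ and $p=5/6$, so $I_1(1)=(-17/12,2/3)$. Together with Proposition~\ref{prop:simple}(i), this proves the first claim in (iii). The ratio $m/\ell$ is continuous on $(0,1]$, equals $17/8$ at $t=1$, and tends to $\infty$ as $t\downarrow0$. So it takes every value above $17/8$, which proves the second claim.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Condition~\eqref{step} describes, up to its boundary, the parameters for which bounded FRB sequences converge on all problems with the KL property. It covers every convexity modulus of $f$ and every curvature interval of $g$. Finite length and the usual rates hold throughout this range.

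Three questions are left open. First, on the boundary we have settled only the part $3\lambda L=1+s$, where Proposition~\ref{prop:simple}(i) gives a cycle. This part includes the whole case $\mu\ge-2L$, and the rest of the boundary does not affect the critical step-sizes in Corollary~\ref{cor:critical}. Second, the cycles of Proposition~\ref{prop:cycle} are built in dimension $3N$ with $N$ large, so the corresponding thresholds could be larger in a fixed dimension. Third, Theorem~\ref{thm:bounded} derives boundedness from coercivity only for $s\le1$, and it would be useful to extend it to the larger range available for strongly convex $f$.

\end{document}
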